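\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\MAE}{\mathcal{L}_{MAE}}
\newcommand{\MSE}{\mathcal{L}_{MSE}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\LARGE A Super-Polynomial Advantage of Mean Absolute Error over Mean Squared Error in Deep Neural Network Based Vector-to-Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the choice between mean absolute error (MAE) and mean squared error (MSE) can change the width needed for vector-to-vector regression by more than any polynomial, even for bounded and noiseless targets. For every large $q$, we construct a target with $q$ outputs in $\{-1,1\}$, each computed by a small deep neural network (DNN). A network with $2^{(\log_2 q)^{0.97}}=q^{o(1)}$ hidden units attains an MAE of $o(q)$ when its output layer is trained by stochastic gradient descent on $q^{o(1)}$ samples. In contrast, every network with $n$ units in its top hidden layer has an MSE of at least $q-n-o(q)$, whatever its lower layers are. If its output layer is fitted by least squares, its MAE is at least as large. The proof gives a polynomial separation between the $L_1$ and $L_2$ approximate degrees of Boolean functions. The advantage extends to every $L_p$ loss with $1\le p<2$.
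\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{V}{ector-to-vector} regression predicts many values from one input, as when a clean spectrum or image is recovered from a noisy one. A deep neural network (DNN) does this by computing features that all outputs share. With $n$ units in the top hidden layer and $q$ outputs, its prediction is
\begin{equation}
\label{eq:model}
f(\bx)=\mathbf{W}\phi(\bx),\qquad \mathbf{W}\in\mathbb{R}^{q\times n},
\end{equation}
where $\phi$ is computed by the hidden layers. The features are shared effectively if a small error is possible with $n\ll q$.

Qi \emph{et al.}~\cite{qi2020tsp} bound the mean absolute error (MAE) of such a model by an approximation error, an estimation error, and an optimization error. Their approximation term is governed by the depth and by the width of the top hidden layer. They prefer MAE to mean squared error (MSE) because it is Lipschitz continuous and can perform better in experiments. A companion letter~\cite{qi2020spl} adds robustness to noise and a Laplacian model of the errors. These arguments leave open whether the loss affects the width that a network needs.

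For bounded and noiseless targets, one might expect little effect. There are no outliers, and for predictions in $[-1,1]$ the two losses tend to zero together. A linear output layer, however, need not stay in $[-1,1]$, and MAE tolerates rare large overshoots that MSE does not. We show that this tolerance can save a constant factor in the \emph{logarithm} of the width at each layer of the target, and that these factors multiply. The result is a target on which MAE training needs only $q^{o(1)}$ units, while least squares needs $(1-o(1))q$.

Section~\ref{sec:related} compares this result with earlier work, and Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:main} states and proves the separation. Section~\ref{sec:limits} gives two limits on such separations, Section~\ref{sec:disc} discusses consequences, and Section~\ref{sec:con} concludes.

\section{Related Work and Contribution}
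\label{sec:related}

Under MSE, the best shared features are the principal components of the target. This fact underlies Barron's lower bound for fixed bases~\cite{barron}, the width bounds for shallow networks in~\cite{siegelxu}, and dimension lower bounds for kernel methods~\cite{kms}. Under MAE, the best features are not determined by a spectrum, and less is known.

The closest results concern Kolmogorov widths of orthonormal systems. Building on Alman and Williams~\cite{aw}, Malykhin~\cite{mal22} proved that $q$ Walsh functions can be approximated in $L_p$, $1\le p<2$, by a space of dimension $q^{1-\delta}$ for some $\delta=\delta(p)>0$. Sinai~\cite{sinai} obtained dimension $o(q)$ for the trigonometric system, and Malykhin~\cite{mal26} studies general uniformly bounded orthonormal systems. No such system can give a super-polynomial separation, because each needs dimension $\Omega(\sqrt q)$ in $L_1$ (Proposition~\ref{prop:ons}).

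A parallel question arises in learning theory. The low-degree algorithm~\cite{lmn} needs polynomial approximation in $L_2$. Polynomial regression with the absolute loss~\cite{kkms} needs it only in $L_1$, and the $L_1$ approximate degree essentially characterizes agnostic statistical query learning for uniform and Gaussian inputs~\cite{dftww,dkpz}. For bounded functions and constant errors, the $L_2$ degree is at most quadratic in the $L_1$ degree (Proposition~\ref{prop:markov}). We are not aware of an earlier proof that a polynomial loss is necessary.

Our contribution is a separation of $q^{o(1)}$ from $(1-o(1))q$ in width (Theorem~\ref{thm:main}), together with a polynomial separation of the two degrees (Corollary~\ref{cor:degree}). The proof has three steps. First, we approximate the square root of an oscillating unit in $L_2$ and square the result, which saves a constant factor in the $L_1$ degree. Second, we show that this saving survives arbitrarily many compositions of a unit of fixed size. Third, we show that no such saving is available under MSE, for any features.

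The second step is the main one. It is similar in purpose to Sherstov's composition theorem for uniform approximation~\cite{sherstov}. That theorem cannot be used here, since our approximants must be far from bounded and we cannot afford to lose a large constant factor per layer. The third step uses the standard description of the Fourier spectrum of a composed function~\cite{odonnell,odtan}. We take the model and the error decomposition from~\cite{qi2020tsp}, but do not rely on its bounds.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
\begin{itemize}
\item $\bx$: A uniformly distributed point of $\{-1,1\}^d$.
\item $\|h\|_p=(\EE|h|^p)^{1/p}$: The $L_p$ norm of a function $h$.
\item $\langle h,h'\rangle=\EE[hh']$: The inner product of real functions.
\item $|\bw|$, $\|\mathbf{H}\|_F$: The Euclidean and Frobenius norms.
\item $\bs\odot\bx$: The entrywise product.
\item $\Pi_V$: The orthogonal projection onto a subspace $V$ of $L_2$.
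\item $\chi_S(\bx)=\prod_{j\in S}x_j$: The parity of a set $S$ of coordinates.
\item $\ii$: The imaginary unit.
\end{itemize}

\subsection{Numerical Linear Algebra}
\begin{itemize}
\item Ky Fan's inequality: If $\dim V\le n\le q$, then $\sum_{i=1}^q\|\Pi_Vu_i\|_2^2$ is at most the sum of the $n$ largest eigenvalues of the Gram matrix of $u_1,\dots,u_q$.
\item Lewis' lemma~\cite{lewis}: Every $n$-dimensional subspace of $L_1$ has a basis $v_1,\dots,v_n$ with $\EE[v_jv_l/\omega]=\delta_{jl}$, where $\omega=(\sum_lv_l^2)^{1/2}$ and $0/0=0$.
\end{itemize}

\subsection{Polynomial Approximation}
Every function on the cube has a unique multilinear expansion $h=\sum_S\hat h(S)\chi_S$, and $\|h\|_2^2=\sum_S|\hat h(S)|^2$. We use this expansion to evaluate $h$ at complex arguments.

\begin{definition}
For a real function $h$, let $E_p(h,D)$ be the minimum of $\|h-P\|_p$ over real polynomials $P$ of degree at most $D$.
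\end{definition}

\begin{itemize}
\item Cauchy's estimate: Let $H(z)=\sum_{j\ge0}z^jH_j$ be a finite sum whose coefficients are functions, and let $R>1$. Then $\|H_j\|_p\le R^{-j}\max_{|z|=R}\|H(z)\|_p$, and hence
\begin{equation}
\label{eq:cauchy}
\Big\|H(1)-\sum_{j\le l}H_j\Big\|_p\le\frac{R^{-l}}{R-1}\max_{|z|=R}\|H(z)\|_p .
\end{equation}
\item The Markov brothers' inequality: A real univariate polynomial $\psi$ of degree at most $D$ satisfies $\max_{[-1,1]}|\psi'|\le D^2\max_{[-1,1]}|\psi|$.
\item The noise operator $T_\rho h=\sum_S\rho^{|S|}\hat h(S)\chi_S$ is a contraction on $L_1$ for $\rho\in[-1,1]$~\cite{odonnell}.
\end{itemize}

\subsection{MAE and MSE}
\begin{definition}
Let $\mathbb{F}_n$ be the family of all maps~(\ref{eq:model}) with an arbitrary $\phi:\{-1,1\}^d\to\mathbb{R}^n$. For a target $f^*=(f_1^*,\dots,f_q^*)$, put
\begin{align*}
\MAE(f)&=\sum_{i=1}^q\|f_i-f_i^*\|_1,\\
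\MSE(f)&=\sum_{i=1}^q\|f_i-f_i^*\|_2^2 .
\end{align*}
We say that $f$ has a least-squares output layer if $f_i=\Pi_Vf_i^*$ for all $i$, where $V$ is the span of the coordinates of $\phi$.
\end{definition}

The family $\mathbb{F}_n$ contains every DNN with a linear output layer and $n$ top hidden units, with an output bias counted as one unit. Its depth, activations, and other widths are unrestricted. Every stationary point of $\MSE$ with respect to $\mathbf{W}$ has a least-squares output layer. For a target with values in $\{-1,1\}^q$, both losses equal $q$ at $f=0$.

\section{Separating MAE from MSE for DNN Based Vector-to-Vector Regression}
\label{sec:main}

We first define the target and state the theorem. We then bound each source of error under MAE, prove the lower bound under MSE, and combine the bounds.

\subsection{The Target and the Main Theorem}

\begin{definition}
\label{def:target}
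Let $m\ge7$ be odd. Define $g$ on $\{-1,1\}^m$ by
\begin{equation}
g(\bx)=\sqrt2\,\sin\Big(\frac\pi4\sum_{j=1}^mx_j\Big).
\end{equation}
Put $F_0(x)=x$ and
\begin{equation}
F_{k+1}(\bx^1,\dots,\bx^m)=g\big(F_k(\bx^1),\dots,F_k(\bx^m)\big),
\end{equation}
where $\bx^1,\dots,\bx^m$ are disjoint blocks of $m^k$ variables. A tree target of depth $k$ has input dimension $d=m^k$ and outputs
\begin{equation}
f_i^*(\bx)=F_k(\bs_i\odot\bx),\qquad \bs_1,\dots,\bs_q\in\{-1,1\}^d .
\end{equation}
\end{definition}

Since $\sum_jx_j$ is an odd integer, $g$ takes only the values $\pm1$. Moreover, $g$ and all $F_k$ are odd functions, so $F_k(\bx)$ is a uniform sign. By piecewise linear interpolation, any function of a sum of $r$ signs is an affine function of $r$ ReLU units. Thus each $f_i^*$ is computed by a ReLU network with $k$ hidden layers and at most $2d$ hidden units.

\begin{theorem}
\label{thm:main}
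There is a sequence $\delta_q\to0$ such that, for every sufficiently large $q$, some tree target with $q$ outputs and $d\le(\log_2q)^{1.07}$ has the following properties.

(a) Let $M=2^{(\log_2q)^{0.97}}$. There is a ReLU network with two fixed hidden layers and at most $M$ hidden units for which stochastic gradient descent (SGD) on the output layer, using at most $M$ samples, returns $\bar f$ with
\begin{equation}
\EE\,\MAE(\bar f)\le2q\,(\log_2q)^{-1/8}.
\end{equation}

(b) Let $n\le q$ and $\beta=\sqrt{n/q}+\delta_q$. Every $f\in\mathbb{F}_n$ satisfies
\begin{align}
\MSE(f)&\ge q(1-\beta^2)=q-n-o(q),\label{eq:mse}\\
\MAE(f)&\ge q(1-\beta)-\beta\sqrt{q\,\MSE(f)}.\label{eq:trade}
\end{align}
If $f$ has a least-squares output layer, then also $\MAE(f)\ge\MSE(f)$.
\end{theorem}

The bound~(\ref{eq:mse}) is optimal up to $o(q)$. One attains $q-n$ by giving $n$ outputs a unit each and predicting zero for the others. Thus least squares gains essentially nothing from sharing features on this target.

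\subsection{An Upper Bound for Approximation Error}

Since $e^{\ii\pi x/4}=(1+\ii x)/\sqrt2$ for $x=\pm1$, we have
\begin{equation}
\label{eq:gprod}
g(\bx)=\sqrt2\,\operatorname{Im}\prod_{j=1}^m\frac{1+\ii x_j}{\sqrt2}.
\end{equation}
Hence $\hat g(S)^2=2^{1-m}$ if $|S|$ is odd, and $\hat g(S)=0$ otherwise. Approximating $g$ in $L_2$ therefore needs degree about $m/2$. In $L_1$, degree about $0.293m$ suffices.

\begin{lemma}
\label{lem:square}
Let $\alpha=\sin^2(\pi/8)=(2-\sqrt2)/4$. For every integer $r\ge\alpha m$,
\begin{equation}
E_1(g,2r)\le2\sqrt2\,\exp\big(-(r-\alpha m)^2/m\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $u(\bx)=\prod_j(\cos\frac\pi8+\ii x_j\sin\frac\pi8)$. Then $|u|=1$, $g=\sqrt2\operatorname{Im}(u^2)$, and $|\hat u(S)|^2=\alpha^{|S|}(1-\alpha)^{m-|S|}$. Let $v$ be the part of $u$ of degree at most $r$. Hoeffding's inequality for the binomial distribution gives
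\[
\|u-v\|_2^2\le\exp\big(-2(r-\alpha m)^2/m\big).
\]
By the Cauchy--Schwarz inequality,
\[
\|u^2-v^2\|_1\le\|u+v\|_2\|u-v\|_2\le2\|u-v\|_2 .
\]
The polynomial $\sqrt2\operatorname{Im}(v^2)$ has degree at most $2r$.
\end{proof}

The next lemma lets us feed approximate signs into a polynomial. It requires no bound on their magnitudes.

\begin{lemma}
\label{lem:stable}
Let $p\ge1$, and let $(X_j,Y_j)$, $j=1,\dots,m$, be independent pairs. Suppose that $X_j$ is a uniform sign, $Y_j$ is complex, and $\|Y_j-X_j\|_p\le1/m$. Then every multilinear polynomial $h$ satisfies
\begin{equation}
\|h(Y_1,\dots,Y_m)\|_p\le3\,\|h(X_1,\dots,X_m)\|_p .
\end{equation}
\end{lemma}

\begin{proof}
For complex $A$ and $B$, we have $B=\EE[X_j(A+BX_j)]$, so $|B|\le\|A+BX_j\|_p$. Therefore
\[
\|A+BY_j\|_p\le(1+1/m)\|A+BX_j\|_p .
\]
Conditionally on the other pairs, $h$ is affine in its $j$-th argument. Replacing the arguments one at a time gives the factor $(1+1/m)^m<3$.
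\end{proof}

If we substituted one fixed approximant of $F_k$ into every input of $g$, the error could grow at each layer. We instead substitute an exact series of corrections and truncate only after the substitution. The inputs then share one budget of extra degree. As a result, restoring the accuracy only adds $O(\log m)$ to the degree of the outer polynomial.

\begin{theorem}
\label{thm:comp}
Let $1\le p<2$, and let the positive integers $D_0$ and $b$ satisfy
\begin{equation}
\label{eq:cond}
E_p(g,D_0)\le\frac1{256m},\quad 2^{b-D_0}\ge64m,\quad 3b\ge m .
\end{equation}
Then, for all integers $k\ge0$ and $j\ge1$,
\begin{equation}
\label{eq:profile}
E_p(F_k,jb^k)\le\frac{4^{-j}}{2m}.
\end{equation}
\end{theorem}

\begin{proof}
We use induction on $k$. For $k=0$ the error is zero. Assume~(\ref{eq:profile}) for $k$ and all $j$, and put $D=b^k$. Let $P_j$ be a best approximant of $F_k$ of degree at most $jD$. Since $P_j=F_k$ for large $j$, the sum
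\begin{equation}
\Phi(z)=P_1+\sum_{j\ge1}z^j(P_{j+1}-P_j)
\end{equation}
is finite, and $\Phi(1)=F_k$. Its coefficient of $z^j$ has degree at most $(j+1)D$. For $|z|=2$,
\begin{equation}
\label{eq:close}
\|\Phi(z)-F_k\|_p\le\frac1{2m}\Big(\frac14+\frac54\sum_{j\ge1}2^{-j}\Big)<\frac1m .
\end{equation}

Let $h$ be a real multilinear polynomial of degree at most $r$ in $m$ variables. Write $h[F_k]=h(F_k(\bx^1),\dots,F_k(\bx^m))$, and expand
\[
H(z)=h\big(\Phi(z)(\bx^1),\dots,\Phi(z)(\bx^m)\big)=\sum_{j\ge0}z^jH_j .
\]
Then $H(1)=h[F_k]$. Each term of $H_j$ is a product of at most $r$ coefficients of $\Phi$ whose indices sum to $j$. Thus $H_j$ is real and has degree at most $(r+j)D$. The blocks are independent and $F_k$ is a uniform sign, so~(\ref{eq:close}) and Lemma~\ref{lem:stable} give $\|H(z)\|_p\le3\|h\|_p$ for $|z|=2$. By~(\ref{eq:cauchy}), for every integer $l\ge0$,
\begin{equation}
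\label{eq:key}
E_p\big(h[F_k],(r+l)D\big)\le3\cdot2^{-l}\,\|h\|_p .
\end{equation}

Now write $g=g_0+g_1$, where $\deg g_0\le D_0$ and $\|g_1\|_p\le\epsilon_0=1/(256m)$. Then $\|g_0\|_p\le4/3$, $\deg g_1\le m$, and $F_{k+1}=g_0[F_k]+g_1[F_k]$. Fix $j\ge1$. For $g_0$, apply~(\ref{eq:key}) with $r=D_0$ and $l=jb-D_0\ge j(b-D_0)$:
\begin{equation}
\label{eq:g0}
E_p(g_0[F_k],jbD)\le4\,(64m)^{-j}\le\frac{4^{-j}}{4m}.
\end{equation}
For $g_1$ and $j\le3$, the zero polynomial has error $\|g_1\|_p\le\epsilon_0$. For $j\ge4$, apply~(\ref{eq:key}) with $r=m$ and $l=jb-m\ge(j-3)b$. As $b\ge4$, the error is at most $3\cdot16^{3-j}\epsilon_0$. In both cases,
\begin{equation}
\label{eq:g1}
E_p(g_1[F_k],jbD)\le4^{3-j}\epsilon_0=\frac{4^{-j}}{4m}.
\end{equation}
Adding~(\ref{eq:g0}) and~(\ref{eq:g1}) proves~(\ref{eq:profile}) for $k+1$.
\end{proof}

\subsection{An Upper Bound for Estimation and Optimization Errors}

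Fix a degree $1\le D\le d$. Let $\boldsymbol\chi(\bx)$ be the vector of all parities of degree at most $D$, and let $n\le(d+1)^D$ be their number. A first hidden layer with $|S|$ ReLU units for each $S$ lets a second hidden layer compute the nonnegative values $1+\chi_S$. This network has at most $n(D+1)$ hidden units. Its top layer contains a constant unit, so we may parametrize its outputs as $\bw_i^T\boldsymbol\chi(\bx)$.

Given independent samples $\bx_1,\dots,\bx_N$ and their targets, start at $\bw_i^{(1)}=\mathbf0$ and run SGD on MAE:
\begin{equation}
\label{eq:sgd}
\bw_i^{(t+1)}=\bw_i^{(t)}-\mu\operatorname{sign}(e_{i,t})\,\boldsymbol\chi(\bx_t),
\end{equation}
where $e_{i,t}=\boldsymbol\chi(\bx_t)^T\bw_i^{(t)}-f_i^*(\bx_t)$ and $\mu=2/\sqrt N$. Let $\bar f$ use the averages of $\bw_i^{(1)},\dots,\bw_i^{(N)}$. The standard analysis of convex SGD~\cite{ssbd} bounds the estimation and optimization errors together.

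\begin{prop}
\label{prop:sgd}
For every tree target of depth $k$,
\begin{equation}
\EE\,\MAE(\bar f)\le q\,E_1(F_k,D)+\frac{2qn}{\sqrt N}.
\end{equation}
\end{prop}

\begin{proof}
Fix an output and omit its index. The loss $L(\bw)=\|\bw^T\boldsymbol\chi-f^*\|_1$ is convex. Sign changes preserve degrees and norms, so a minimizer $\bw^*$ has $L(\bw^*)=E_1(F_k,D)\le1$. Each coordinate of $\bw^*$ is a Fourier coefficient of a function of $L_1$ norm at most $2$. Hence $|\bw^*|^2\le4n$.

The stochastic subgradient in~(\ref{eq:sgd}) has squared length at most $n$, and its conditional mean is a subgradient of $L$. With $\Delta_t=\EE|\bw^{(t)}-\bw^*|^2$, this gives
\[
\Delta_{t+1}\le\Delta_t-2\mu\,\EE[L(\bw^{(t)})-L(\bw^*)]+\mu^2n .
\]
Summing over $t$ and using Jensen's inequality bounds the expected excess loss of the average by $4n/(2\mu N)+\mu n/2=2n/\sqrt N$. Finally, sum over the outputs.
\end{proof}

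\subsection{A Lower Bound for MSE}

Let $\nu(T)=\hat F_k(T)^2$. This is a probability distribution on sets of coordinates. Put $\lambda=(m-5)/2$.

\begin{lemma}
\label{lem:spec}
For $k\ge1$, $D>0$, and $q\ge2$,
\begin{equation}
\sum_{|T|\le D}\nu(T)\le\frac D{\lambda^k},\qquad
\sum_{\nu(T)>q^{-2}}\nu(T)\le\frac{\log_2q}{\lambda^k}.
\end{equation}
\end{lemma}

\begin{proof}
Split $T$ into its parts $T_1,\dots,T_m$ in the $m$ blocks, and let $S=\{j:T_j\ne\emptyset\}$. Since $F_{k-1}$ has mean zero,
\[
\hat F_k(T)=\hat g(S)\prod_{j\in S}\hat F_{k-1}(T_j).
\]
Thus $\nu$ is generated as follows. In the $m$-ary tree of depth $k$, activate the root. Each active internal node independently activates a uniformly random odd subset of its children. Then $T$ is the set of active leaves. No branch dies, so $T$ determines all active nodes. If $Z_t$ is their number at depth $t$, then $|T|=Z_k$ and
\begin{equation}
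\label{eq:nu}
\nu(T)=2^{-(m-1)(Z_0+\dots+Z_{k-1})}\le2^{-(m-1)Z_{k-1}}.
\end{equation}

Let $\xi\ge1$ be the size of a uniformly random odd subset of $m$ elements. The identity $\binom mj/(j+1)=\binom{m+1}{j+1}/(m+1)$, applied once and twice, gives
\begin{align*}
\EE\frac1{\xi+1}&\le\frac2{m+1},\\
\EE\frac1{(\xi+1)(\xi+2)}&\le\frac4{(m+1)(m+2)}.
\end{align*}
Since $\frac1\xi\le\frac1{\xi+1}+\frac3{(\xi+1)(\xi+2)}$, it follows that
\[
\EE\frac1\xi\le\frac{2(m+8)}{(m+1)(m+2)}\le\frac1\lambda .
\]
Given $Z_t=z$, the variable $Z_{t+1}$ is a sum of $z$ copies $\xi_j$ of $\xi$, and $1/Z_{t+1}\le z^{-2}\sum_j1/\xi_j$ by convexity. Hence $\EE[1/Z_t]\le\lambda^{-t}$ for all $t$, and $\Pr(Z_t\le y)\le y\lambda^{-t}$ for $y>0$.

The first claim is the case $t=k$. By~(\ref{eq:nu}), the event $\nu(T)>q^{-2}$ implies $Z_{k-1}\le2\log_2q/(m-1)\le(\log_2q)/\lambda$. The case $t=k-1$ gives the second claim.
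\end{proof}

We now pass from parities to arbitrary features, which may depend on the target.

\begin{theorem}
\label{thm:lower}
For every $k\ge1$ and $q\ge2$, there is a tree target of depth $k$ such that every subspace $V$ with $\dim V\le n\le q$ satisfies
\begin{equation}
\label{eq:energy}
\Big(\frac1q\sum_{i=1}^q\|\Pi_Vf_i^*\|_2^2\Big)^{1/2}\le\sqrt{\frac nq}+\frac1{\sqrt q}+\sqrt{\frac{\log_2q}{\lambda^k}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $u$ be the part of the Fourier expansion of $F_k$ over the sets with $\nu(T)\le q^{-2}$. Put $u_i(\bx)=u(\bs_i\odot\bx)$. By Lemma~\ref{lem:spec},
\begin{equation}
\label{eq:heavy}
\|f_i^*-u_i\|_2^2\le\lambda^{-k}\log_2q .
\end{equation}
Choose the $\bs_i$ independently and uniformly. For $i\ne j$,
\[
\langle u_i,u_j\rangle=\sum_{\nu(T)\le q^{-2}}\nu(T)\,\chi_T(\bs_i\odot\bs_j),
\]
which has mean square $\sum_{\nu(T)\le q^{-2}}\nu(T)^2\le q^{-2}$. We can therefore fix the $\bs_i$ so that the Gram matrix of the $u_i$ is $\|u\|_2^2\mathbf I+\mathbf H$ with $\|\mathbf H\|_F\le1$. Since $\|u\|_2\le1$, Ky Fan's inequality and the Cauchy--Schwarz inequality give
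\[
\sum_i\|\Pi_Vu_i\|_2^2\le n+\sqrt n\,\|\mathbf H\|_F\le(\sqrt n+1)^2 .
\]
Combining this with~(\ref{eq:heavy}) by the triangle inequality proves~(\ref{eq:energy}).
\end{proof}

\subsection{An Aggregated Bound}

Each layer of the target multiplies the degree needed under MAE by at most $b$, while the lower bound under MSE grows by the factor $\lambda$. It remains to choose $b<\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take
\[
m=100001,\quad D_0=33000,\quad b=34000,\quad a=49000,
\]
so that $b<a<\lambda=49998$. Since $\alpha m<14650$, Lemma~\ref{lem:square} with $r=16500$ gives $E_1(g,D_0)\le2\sqrt2\,e^{-34}<1/(256m)$. The other two conditions in~(\ref{eq:cond}) also hold.

Given $q$, choose $k$ with $a^{k-1}<\log_2q\le a^k$, and take the target of Theorem~\ref{thm:lower}. As $a^{1.07}>m$, we have $d=m^k\le(\log_2q)^{1.07}$ for large $q$.

For (a), put $D=kb^k\le d$. The number $n$ of parities of degree at most $D$ satisfies $\log_2n\le17k^2b^k$. Take $N=4\cdot16^kn^2$, which also bounds the number of hidden units. Since $a^{0.97}>35000$, for large $k$ we have
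\[
\log_2N\le40k^2b^k\le35000^{k-1}\le(\log_2q)^{0.97}.
\]
Theorem~\ref{thm:comp} with $j=k$ and Proposition~\ref{prop:sgd} give
\[
\EE\,\MAE(\bar f)\le q\,4^{-k}+q\,4^{-k}\le2q\,(\log_2q)^{-1/8},
\]
where the last step uses $a<4^8$.

For (b), put $\delta_q=q^{-1/2}+(a/\lambda)^{k/2}$, which tends to zero. Let $n\le q$ now be arbitrary, let $f\in\mathbb F_n$, and let $V$ be the span of its features. By~(\ref{eq:energy}), $\sum_i\|\Pi_Vf_i^*\|_2^2\le\beta^2q$. Since
\[
\MSE(f)\ge q-\sum_i\|\Pi_Vf_i^*\|_2^2,
\]
we obtain~(\ref{eq:mse}). Next, $|f_i^*|=1$ and $f_i\in V$, so
\begin{equation}
\label{eq:dual}
\MAE(f)\ge\sum_i\langle f_i^*-f_i,f_i^*\rangle=q-\sum_i\langle f_i,\Pi_Vf_i^*\rangle .
\end{equation}
The last sum is at most $\beta\sqrt q\,(\sum_i\|f_i\|_2^2)^{1/2}$, and $(\sum_i\|f_i\|_2^2)^{1/2}\le\sqrt q+\sqrt{\MSE(f)}$. This proves~(\ref{eq:trade}). If $f_i=\Pi_Vf_i^*$ for all $i$, the right side of~(\ref{eq:dual}) equals $\MSE(f)$.
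\end{proof}

The same parameters separate the two approximate degrees of a single Boolean function.

\begin{corollary}
\label{cor:degree}
There are functions $F_k$ with values in $\{-1,1\}$ and degrees $D_k\to\infty$ such that
\begin{equation}
E_1(F_k,D_k)\to0,\qquad E_2(F_k,D_k^{1.03})\to1 .
\end{equation}
\end{corollary}

\begin{proof}
Take $D_k=kb^k$ for $k\ge1$. The first limit follows from Theorem~\ref{thm:comp}. The second follows from Lemma~\ref{lem:spec}, because $b^{1.03}<47000<\lambda$.
\end{proof}

The advantage appears as soon as the exponent of the loss drops below $2$.

\begin{theorem}
\label{thm:p}
For each $1\le p<2$ there is $c_p>0$ with the following property. For every large $q$, some tree target satisfies Theorem~\ref{thm:main}(b), with a sequence $\delta_q\to0$ depending on $p$, and admits $f\in\mathbb F_n$ with
\[
n\le2^{(\log_2q)^{1-c_p}},\qquad\max_i\|f_i-f_i^*\|_p=o(1).
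\]
\end{theorem}

The proof only needs a replacement for Lemma~\ref{lem:square}. It is given in Appendix~\ref{app:p}.

\section{Limits of the Separation}
\label{sec:limits}

The two propositions in this section use standard methods, and we claim no novelty for them. The first shows that the small correlations among our outputs are essential. By~(\ref{eq:heavy}), the large Fourier coefficients carry a vanishing fraction of the energy. Yet for exactly uncorrelated bounded outputs, MAE can save at most a square root.

\begin{prop}
\label{prop:ons}
Let $f_1^*,\dots,f_q^*$ be orthonormal on any probability space, with $|f_i^*|\le K$. If $f_1,\dots,f_q$ lie in an $n$-dimensional subspace of $L_1$ and $\MAE(f)\le q/(2K)$, then $n\ge\sqrt q/(16K)$.
\end{prop}

\begin{proof}
Take the basis of Lewis' lemma, so that $\EE\,\omega=n$. For $v=\sum_lc_lv_l$, we have $|\mathbf c|^2=\EE[v^2/\omega]\le|\mathbf c|\,\|v\|_1$, and hence $|\mathbf c|\le\|v\|_1$. The complement of $\Omega=\{\omega\le4K^2n\}$ has probability at most $1/(4K^2)$. Let $\mathbf b_i$ have coordinates $\langle v_l1_\Omega,f_i^*\rangle$. By Bessel's inequality,
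\[
\sum_i|\mathbf b_i|^2\le\EE[\omega^21_\Omega]\le4K^2n^2 .
\]
Put $\epsilon_i=\|f_i-f_i^*\|_1$. If $\epsilon_i\le1$, then $\|f_i\|_1\le2$ and
\[
\tfrac34\le\langle f_i^*,f_i^*1_\Omega\rangle\le K\epsilon_i+2|\mathbf b_i| .
\]
This also holds if $\epsilon_i>1$, since $K\ge1$. Averaging over $i$ gives $\frac34\le\frac12+4Kn/\sqrt q$.
\end{proof}

The second proposition shows that the advantage of low-degree features is at most quasi-polynomial. The use of the Markov brothers' inequality follows~\cite{fhkl,ei}; see~\cite{dkpz} for a Gaussian analogue.

\begin{prop}
\label{prop:markov}
Let $|f_i^*|\le1$, $0<\epsilon\le1$, and $1\le D\le d$. Suppose that the $n$ parities of degree at most $D$ attain an MAE of at most $\epsilon q$. Then the parities of degree at most $D^2/\epsilon$ attain an MSE of at most $7\epsilon q$. Their number is at most $n^{\lceil(\log_2n)/\epsilon\rceil}$.
\end{prop}

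\begin{proof}
Let $P_i$ be the approximants and $\epsilon_i=\|P_i-f_i^*\|_1$. The polynomial $\psi_i(\rho)=\langle T_\rho P_i,f_i^*\rangle$ has degree at most $D$. On $[-1,1]$, it is within $\epsilon_i$ of $\langle T_\rho f_i^*,f_i^*\rangle$, and so is bounded by $1+\epsilon_i$. At $\rho=1-\epsilon/D^2$, the Markov brothers' inequality gives
\[
\sum_S(1-\rho^{|S|})\,\widehat{f_i^*}(S)^2\le2\epsilon_i+(1+\epsilon_i)\epsilon .
\]
The right sides sum to at most $4\epsilon q$, and $1-\rho^{|S|}\ge1-1/e>4/7$ for $|S|>D^2/\epsilon$. This proves the MSE bound. Every set of size at most $D^2/\epsilon$ is a union of $\lceil D/\epsilon\rceil$ sets of size at most $D$, and $2^D\le n$. This proves the count.
\end{proof}

Consequently, for these features, the exponent $0.97$ in Theorem~\ref{thm:main} cannot be replaced by any number below $1/2$, whichever bounded target is used.

\section{Discussions}
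\label{sec:disc}

\noindent\textbf{Remark 1:} The lower bound is not specific to exact least squares. By~(\ref{eq:trade}), every network of top width $o(q)$ whose MSE is $O(q)$ has an MAE of at least $(1-o(1))q$. This covers weight decay, early stopping, and any other procedure, as long as it keeps the MSE within a constant factor of that of the zero predictor. A narrow network can succeed on this target only by making rare large errors.

\vspace{2mm}
\noindent\textbf{Remark 2:} MAE training can be better even when the final score is MSE. Suppose that predictions are clipped to $[-1,1]$ after training. The clipped version of $\bar f$ has an MSE of at most $2\MAE(\bar f)$, which is $o(q)$ in expectation. A least-squares output layer has total output energy at most $\beta^2q$, and clipping does not increase it. For $n=o(q)$, its clipped MSE is therefore at least $(1-\beta)^2q=(1-o(1))q$.

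\vspace{2mm}
\noindent\textbf{Remark 3:} Theorem~\ref{thm:main} also separates sample sizes. A kernel estimator with $N$ samples and a common kernel for all outputs belongs to $\mathbb F_N$. For every kernel, it needs $N\ge(1-o(1))q$ to reach an MSE of $o(q)$. The iteration~(\ref{eq:sgd}) is itself a kernel method, and it reaches an MAE of $o(q)$ with $q^{o(1)}$ samples. It treats each output separately, so the same comparison holds for scalar regression on a randomly chosen $f_i^*$. Thus dimension lower bounds for the squared loss do not transfer to the absolute loss, even for Boolean targets and even up to polynomial factors.

\vspace{2mm}
\noindent\textbf{Remark 4:} Our results are asymptotic, and the constants are far too large for an experiment. They concern a purpose-built target and the regime $n\ll q$. They therefore do not explain the measurements in~\cite{qi2020tsp}, where the top hidden layer is wider than the output.

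\section{Conclusion}
\label{sec:con}

The loss function can decide whether the outputs of a DNN are able to share features at all. On a bounded, noiseless target computed by a deep ReLU network, MAE training succeeds with $q^{o(1)}$ hidden units and samples, while least squares needs almost one top unit per output. The cause is a constant saving in $L_1$ degree at one unit, which compounds with depth. Two questions remain open. For low-degree features, the best exponent in Theorem~\ref{thm:main} lies between $1/2$ and $0.97$, and we have not determined it. For arbitrary features, we do not know whether the advantage of MAE can be larger than quasi-polynomial.

\appendices
\section{}
\label{app:p}

\begin{lemma}
\label{lem:p}
For each $1\le p<2$, there are $c\in(0,1/2)$ and $R>1$ such that, for all odd $m\ge7$,
\begin{equation}
E_p\big(g,\lceil(1-c)m/2\rceil\big)\le\frac{\sqrt2\,R^{-cm/4}}{R-1}.
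\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=p/2$ and $\kappa=\theta(1-\theta)/2$. For $|t|\le1$, the binomial series gives
\[
\tfrac12\big((1+t)^\theta+(1-t)^\theta\big)\le1-\kappa t^2 .
\]
Raising the left side to the power $1/\theta$ does not increase it. Let $x$ be a uniform sign and $|z|^2\le3$. Since $|1+\ii zx|^2=1+|z|^2-2x\operatorname{Im}z$, the choice $t=2\operatorname{Im}z/(1+|z|^2)$ yields
\begin{equation}
\label{eq:two}
\|1+\ii zx\|_p^2\le1+|z|^2-\kappa(\operatorname{Im}z)^2 .
\end{equation}

Let $\varphi(w)=(1+c)w-cw^3$. For $w=Re^{\ii\tau}$, write $A=(1+c)R$ and $B=cR^3$. Then
\begin{align*}
|\varphi(w)|^2&=\varphi(R)^2+4AB\sin^2\tau,\\
|\operatorname{Im}\varphi(w)|&\ge(A-3B)|\sin\tau| .
\end{align*}
Fix $c$ so small that $(A+B)^2\le3$, $A>3B$, and $4AB\le\kappa(A-3B)^2$ for all $R\in[1,1.1]$. Define
\[
U(w)=\prod_{j=1}^m\frac{1+\ii\varphi(w)x_j}{\sqrt2}.
\]
By independence and~(\ref{eq:two}),
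\[
\max_{|w|=R}\|U(w)\|_p\le\Big(\frac{1+\varphi(R)^2}2\Big)^{m/2}.
\]
At $R=1$, the function $\frac12\ln\frac{1+\varphi(R)^2}2$ vanishes and has derivative $\frac12-c$. Thus we can fix $R\in(1,1.1]$ for which the last bound is at most $R^{(1/2-3c/4)m}$.

Since $\varphi(0)=0$, the coefficient of $w^j$ in $U(w)$ has degree at most $j$. Since $\varphi(1)=1$, Eq.~(\ref{eq:gprod}) gives $g=\sqrt2\operatorname{Im}U(1)$. Apply~(\ref{eq:cauchy}) with $l=\lceil(1-c)m/2\rceil$ and take imaginary parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
With $c$ from Lemma~\ref{lem:p}, put $D_0=\lceil(1-c)m/2\rceil$ and $b=\lceil(1-c/2)m/2\rceil$. Fix an odd $m$ so large that~(\ref{eq:cond}) holds and $b<\lambda$. Choose a real $a\in(b,\lambda)$ and $c_p>0$ with $a^{1-c_p}>b$. Given $q$, choose $k$ with $a^{k-1}<\log_2q\le a^k$, and take the target of Theorem~\ref{thm:lower}.

The proof of Theorem~\ref{thm:main}(b) applies unchanged. By Theorem~\ref{thm:comp}, the $n$ parities of degree at most $kb^k$ approximate every output within $4^{-k}$ in $L_p$. Finally, $\log_2n\le k^2b^k\log_2(m+1)\le(\log_2q)^{1-c_p}$ for large $q$.
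\end{proof}

\end{document}
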